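# THE HALTING PROBLEM FOR HARD THRESHOLDING PURSUIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We settle the convergence question for Hard Thresholding Pursuit and its simultaneous version when the measured vectors are not exactly $s$-sparse. The answer is negative even for a typical Gaussian matrix with the optimal number $m \asymp s\ln N$ of rows, provided that $N$ exceeds a fixed power of $s$. For such a matrix, the measurements of a suitable nearly $s$-sparse vector make the algorithm iterate any prescribed Boolean circuit of size $s^c$. It can therefore stop only after $2^{s^c}$ iterations, or cycle with a period that long, and deciding whether it stops is PSPACE-hard. These phenomena survive perturbations of inverse polynomial size. We also show that a slightly shorter gradient step removes them: the algorithm then stops within $O(s)$ iterations on every input.

*Keywords*: compressive sensing, thresholding, joint sparsity, number of iterations, PSPACE-hardness

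## 1. INTRODUCTION

An iterative reconstruction scheme should come close to the measured vector, and it should also terminate. For Hard Thresholding Pursuit (HTP), the first property is well understood, while the second has remained open for general data.

Let $A\in\mathbb R^{m\times N}$ and $Y\in\mathbb R^{m\times K}$. We write $M_j$ and $M_{(i)}$ for the columns and rows of a matrix $M$, and likewise for submatrices. The Simultaneous Hard Thresholding Pursuit (SHTP) of Foucart [4] starts from $X^{[0]}=0$ and repeats

$$S^{[n+1]}=\big\{\text{indices of the $s$ largest }\big\|\big(X^{[n]}+\mu A^\top(Y-AX^{[n]})\big)_{(i)}\big\|_2\big\},\tag{SHTP$_1$}$$

$$X^{[n+1]}=\operatorname{argmin}\big\{\|Y-AZ\|_F:\ \operatorname{supp}(Z)\subseteq S^{[n+1]}\big\},\tag{SHTP$_2$}$$

stopping when $S^{[n+1]}=S^{[n]}$. Ties go to the smaller index. The step size is $\mu=1$, as in [4], unless stated otherwise. The case $K=1$ is HTP [3]. The same iteration and stopping rule are used in statistics under the name SDAR [8].

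Let $\delta_s$ be the least $\delta$ such that $\big|\|A\mathbf z\|_2^2-\|\mathbf z\|_2^2\big|\le\delta\|\mathbf z\|_2^2$ for all $s$-sparse $\mathbf z$. The basic guarantee is the following.

**Theorem 1** ([3]). *If $\delta_{3s}<1/\sqrt3$, there are constants $c<1$ and $D$, depending only on $\delta_{3s}$, such that the HTP iterates for $\mathbf y=A\mathbf x+\mathbf e$ satisfy*
$$\|\mathbf x^{[n]}-\mathbf x_S\|_2\le c^n\|\mathbf x_S\|_2+D\|A\mathbf x_{\overline S}+\mathbf e\|_2,$$
*where $S$ indexes $s$ largest entries of $\mathbf x$ in modulus.*

As there are finitely many supports, the iterates are eventually periodic. Their convergence is left open in [3, 4], where the final error bounds are accordingly stated for cluster points.

Bouchot, Foucart, and Hitczenko [2] later proved that $O(s)$ iterations identify an $s$-sparse vector whose nonzero entries dominate the noise. Shen and Li [12] obtained related bounds under a similar assumption. For arbitrary data, termination is known for small step sizes [3, 14], because the residual decreases and no support can recur. This argument gives no polynomial bound, and it does not apply to the standard step.

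Exponential running time and PSPACE-hardness are known for other alternating schemes, notably the $k$-means method [13, 11]. There, the instances are designed in full, and small random perturbations restore polynomial time [1]. For sparse least squares, the recent hardness result [9] is driven by poor conditioning. In the results below, the matrix is drawn at random, it is as well conditioned on sparse vectors as one wishes, and the behavior is stable under perturbation.

## 2. TERMINATION FOR GENERAL DATA

We first describe the computations to be simulated. A *network* on $d$ nodes consists of a matrix $(w_{ij})\in\{0,1\}^{d\times d}$ with at most two ones per row, thresholds $t_i\in\{-\frac12,\frac12,\frac32\}$, and an initial set $\sigma^{[0]}$ of active nodes. It evolves by
$$\sigma^{[n+1]}=\Big\{i:\ \sum_{j\in\sigma^{[n]}}w_{ij}>t_i\Big\}.$$
Thus nodes can be constants, copies, OR gates, or AND gates. We require that

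- all the sets $\sigma^{[n]}$ have the same cardinality $\ell$;
- a distinguished node $\diamond$ has threshold $-\frac12$;
- another distinguished node $\star$ feeds no node, i.e., $w_{i\star}=0$ for all $i$.

The *halting time* $n_\star\le\infty$ is the first even $n$ with $\star\in\sigma^{[n]}$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that*
$$s\ge C,\qquad N\ge s^C,\qquad Cs\ln N\le m\le s^{11/10},\tag{1}$$
*and let $A\in\mathbb R^{m\times N}$ have independent $\mathcal N(0,1/m)$ entries. Fix a network on $d\le s^{1/20}$ nodes. With probability at least $1-1/s$, a randomized polynomial-time procedure finds a $2s$-sparse vector $\mathbf x$ and disjoint index sets $F,U,V,J_0,J_1$, where $J_0$ and $J_1$ are copies of the node set, such that HTP applied to $\mathbf y=A\mathbf x$ satisfies, for all finite $n\le n_\star$,*
$$S^{[n+1]}=\begin{cases}F\cup U\cup(\text{copy of }\sigma^{[n]}\text{ in }J_0),& n\text{ even},\\ F\cup V\cup(\text{copy of }\sigma^{[n]}\text{ in }J_1),& n\text{ odd}.\end{cases}\tag{2}$$
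*It stops at iteration $n_\star+4$ if $n_\star<\infty$, and never otherwise. The supports are unchanged if each column of $A$ is moved by at most $s^{-4}$ and $\mathbf y$ is moved by at most $s^{-4}\|\mathbf y\|_2$.*

With high probability these matrices satisfy $\delta_{3s}=O(\sqrt{s\ln N/m})$, so Theorem 1 applies to them. The two theorems are compatible: the large entries of $\mathbf x$ are found in one iteration, and the computation takes place among the small ones. The large entries can be scaled up at will without affecting (2). Hence an arbitrarily small relative sparsity defect, or measurement error, is enough.

The theorem extends to SHTP for every $K$ by taking $Y=[\mathbf y|0|\cdots|0]$.

**Corollary 1.** *Under (1), with probability at least $1-2/s$, there are data on which HTP stops only after more than $2^{s^{1/41}}$ iterations, and data on which its eventual period exceeds $2^{s^{1/41}}$. Moreover, for every fixed $\delta>0$, deciding whether HTP stops is PSPACE-hard under randomized reductions, even for rounded Gaussian matrices with $m=O(s\ln N)$ and $\delta_{3s}\le\delta$.*

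*Proof.* Let $\Phi:\{0,1\}^r\to\{0,1\}^r$ be computed by a circuit with $L\ge r$ gates. Let $b$ be an input whose first bit is zero. Replace each wire by a pair carrying its value and its negation. Only AND and OR gates are then needed, and exactly one node of each pair is active.

Insert copy gates to obtain $\Delta\ge2$ layers, and identify the outputs with the inputs. Initialize the inputs to $b$ and the other gates to their values on $b$. At time $n$, the input nodes hold $\Phi^{\lceil n/\Delta\rceil}(b)$. Finally, add an active node $\diamond$ and a pair of nodes copying the first bit, with positive member $\star$. This network has $O(L^2)$ nodes, and it halts if and only if some iterate of $b$ has first bit one.

A binary counter has $L=O(r)$, which allows $r\asymp s^{1/40}$. Letting the first bit be its leading digit gives the first claim. Letting the first bit be an extra bit that stays zero gives the second.

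One step of a polynomial-space Turing machine is computed by a circuit of polynomial size, with the first bit recording acceptance. This gives the last claim, with $s$ and $N$ polynomial in the input length. The procedure of Section 3 only compares continuously distributed quantities and performs well-conditioned linear algebra. Hence polynomially many bits reproduce its choices with probability $1-o(1)$, and its output within the tolerance of Theorem 2. □

In particular, adding cycle detection to the stopping rule does not make the algorithm polynomial. Nor is there a smoothed bound, polynomial in the dimensions and in the inverse size of a random perturbation. Shortening the step, on the other hand, is a complete remedy.

**Theorem 3.** *Suppose that $\alpha\|\mathbf z\|_2^2\le\|A\mathbf z\|_2^2\le\beta\|\mathbf z\|_2^2$ for all $2s$-sparse $\mathbf z$, with $\alpha>0$, and let $0<\mu<1/\beta$. For every $K$ and every $Y$, SHTP with step $\mu$ stops after at most*
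$$\frac{2s}{\mu\alpha(1-\mu\beta)}+3\tag{3}$$
*iterations. If also $\mu\alpha>1/2$, its output $\widehat X$ satisfies, for every $s$-row-sparse $X$,*
$$\|\widehat X-X\|_F\le\frac{2\mu\sqrt\alpha}{2\mu\alpha-1}\,\|Y-AX\|_F.\tag{4}$$

Both conditions hold for $\mu=3/4$ when $\delta_{2s}<1/3$. This recovery condition goes back to Garg and Khandekar [6]. The point here is the count (3), which depends neither on the data nor on $K$.

Using the step $\mu$ amounts to multiplying $A$ and $Y$ by $\sqrt\mu$. Theorem 2 therefore shows that the constant $1$ in the condition $\mu\beta<1$ cannot be increased.

The data in Theorem 2 are adapted to the matrix. We make no claim about vectors chosen independently of $A$, nor about the regime where $N$ is proportional to $s$.

## 3. PROOF OF THEOREM 2

We begin with an informal outline. Two unit columns with inner product $-h$ already make HTP oscillate when $s=1$ and $A^\top\mathbf y=(1,1)^\top$. Two groups of columns $U$ and $V$ will oscillate in this way and serve as a clock.

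To first order, columns interact through the symmetric matrix $I-A^\top A$. Symmetric threshold networks have period at most two [7], and they need very large weights for long computations [10]. We therefore use a second-order effect of (SHTP$_2$): projecting out $U$ or $V$ changes the inner products between the other columns, and it does so differently in the two phases. A third group $H$ will stop the clock.

**Parameters.** Let $\Theta\ge1$ be a large absolute constant, fixed below, and choose $C$ after $\Theta$. Constants in $O(\cdot)$ are absolute and independent of $\Theta$. The notation $o(\cdot)$ refers to $s\to\infty$ with $\Theta$ fixed, uniformly in everything else. "With high probability" means with probability $1-O(s^{-2})$.

We use the usual Gaussian, Hoeffding, and Bernstein tail bounds. We also use that, for $q\le p$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$. A union bound then gives the estimate of $\delta_{3s}$ quoted above. See [5, Chapters 7 and 9].

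Let $g$ be the power of two in $(s^2/(2m),s^2/m]$, and set
$$k=g+\ell,\qquad \varepsilon=\sqrt{\frac{\ln s}{m}},\qquad \tau=\Theta\varepsilon,\qquad h=\tau\sqrt g,\qquad \rho=s^{-1/5}.$$
From (1), we have $s^{-0.55}\le\varepsilon\le s^{-0.5}$, $s^{0.9}/2\le g=o(s)$, and $s^{-0.1}\le h=o(1)$. Moreover,
$$\frac sm=o(h),\qquad d\rho=o(h),\qquad d\varepsilon=o(\rho^2),\qquad d^2\rho^4\le\varepsilon,\qquad \frac d\rho=o(h\sqrt g).\tag{5}$$

**Freezing most of the support.** Let $F=\{1,\dots,s-k\}$ and $\Gamma=A_F^\top A_F$. Write $A_F=P\Gamma^{1/2}$, where $P$ has orthonormal columns. For $j\notin F$, decompose $A_j=PD_j+B_j$ with $B_j\perp\operatorname{ran}A_F$. Given $A_F$, all the $D_j$ and $B_j$ are independent Gaussian vectors with covariance $I/m$, in dimensions $s-k$ and $m'=m-s+k$ respectively.

Let $\mathbf y'\perp\operatorname{ran}A_F$, and let $T$ be a set of at most $k$ indices outside $F$. If $\mathbf x^T$ minimizes $\|\mathbf y'-B\mathbf z\|_2$ over vectors supported on $T$, we call
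$$\mathbf u(T)=\mathbf x^T+B^\top(\mathbf y'-B\mathbf x^T)$$
the vector of *scores*.

**Lemma 1.** *Let $\mathbf y'$, with $\|\mathbf y'\|_2=O(\sqrt g)$, and a $k$-element set $T_0$ outside $F$ be chosen without looking at the $D_j$. Put*
$$\boldsymbol\eta=\operatorname{sgn}\sum_{j\in T_0}D_j,\qquad \mathbf y=MP\boldsymbol\eta+\mathbf y'.$$
*With high probability, for all $M\ge s$, we have $S^{[1]}=F\cup T_0$. Furthermore, if $S^{[n]}=F\cup T$, then $S^{[n+1]}$ consists of $F$ and the indices of the $k$ largest $|u_j(T)|$.*

*Proof.* The signs $\boldsymbol\eta$ are uniform and independent of $A_F$. The rows of $\Gamma^{\pm1/2}-I$ have norm $O(\sqrt{s/m})$. Thus all entries of $\Gamma^{\pm1/2}\boldsymbol\eta$ have modulus at least $1/2$.

For $j\notin F\cup T_0$, the number $\langle D_j,\boldsymbol\eta\rangle$ is Gaussian with variance at most $s/m$. By (1), all these numbers have modulus at most $1/4$.

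Let $\overline D$ be the mean of the $D_j$ over $T_0$. For $j\in T_0$, the vector $D_j-\overline D$ is independent of $\boldsymbol\eta$, so that
$$\langle D_j,\boldsymbol\eta\rangle\ge\|\overline D\|_1-\tfrac14\ge\tfrac12 .$$
Here we used $\|\overline D\|_1=(1+o(1))\sqrt{2/\pi}\,(s-k)/\sqrt{km}$ and $km\le(1+o(1))s^2$. As the entries of $A^\top\mathbf y'$ are $O(\sqrt g)=o(M)$, the first claim follows.

On the support $F\cup T$, the least squares coefficients are $\mathbf x^T$ on $T$ and $M\Gamma^{-1/2}\boldsymbol\eta-A_F^\dagger A\mathbf x^T$ on $F$. The residual is $\mathbf y'-B\mathbf x^T$. Hence (SHTP$_1$) compares numbers of modulus at least $M/2-O(\sqrt g)$ on $F$ with the scores $\mathbf u(T)$, which are $O(\sqrt g)$. □

**Selecting the columns.** Consider a set of labels
$$\Omega=J_0\sqcup J_1\sqcup U\sqcup V\sqcup H,\qquad |U|=|V|=g,\qquad |H|=k-1,$$
and put $J=J_0\cup J_1$. From now on, $\star$ denotes its copy in $J_0$ and $\diamond$ denotes its copy in $J_1$. The weights $w_{ij}$ are understood to connect labels in opposite copies.

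Choose the following orthonormal vectors in $\mathbb R^\Omega$, which we call *modes*:

- the coordinate vectors $e_i$, for $i\in J$;
- the normalized indicator vectors $c_U,c_V,c_H$ of the three groups;
- vectors $p_i$, supported on $U$ for $i\in J_1$ and on $V$ for $i\in J_0$;
- vectors $q_i$, supported on $U$, for $i\in J$.

The $p_i$ and $q_i$ are nonconstant Walsh vectors, with entries $\pm g^{-1/2}$. Let $Q$ be the matrix whose columns are these $O(d)$ modes. In mode coordinates, where we abbreviate the index $e_i$ to $i$, define $\Lambda$ by
$$\Lambda e_i=\Lambda c_U=0,\qquad \Lambda c_V=-h\,c_U,\qquad \Lambda c_H=h\,c_V-h\,e_\star,$$
$$\Lambda p_i=-\rho\Big(e_i+\sum_jw_{ij}e_j\Big),\qquad \Lambda q_i=-\rho\,e_i .$$

**Lemma 2.** *Distinct columns of $B$ can be assigned to the labels so that $B_\Omega$ is within total variation distance $O(s^{-2})$ of $Z(I+Q\Lambda Q^\top)$, where $Z\in\mathbb R^{m'\times\Omega}$ has independent $\mathcal N(0,1/m)$ entries.*

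*Proof.* Treat the labels in the order $J,U,V,H$. Under the target law, given the earlier columns, column $j$ is Gaussian with covariance $I/m$ and mean $\mathbf v=(ZQ\Lambda Q^\top)_j$. This mean is determined by the earlier groups. Since $\|Z\|_{2\to2}\le2$ with high probability,
$$\|\mathbf v\|_2\le2\big(\sqrt2\,h+O(d\rho)\big)/\sqrt g\le3\tau .$$
We declare failure if this bound is violated.

Put $\theta=3\Theta\sqrt{\ln s}$. Reserve for each label a separate pool of $\lceil se^{2\theta^2}\rceil$ columns, which is possible because $N\ge s^C$. Scan the pool and take the first accepted column. A column $\mathbf b$ is accepted, using its own independent coin, with probability
$$\min\{1,e^{-2\theta^2}\mathcal L(\mathbf b)\},\qquad \mathcal L(\mathbf b)=\exp\big(m\langle\mathbf v,\mathbf b\rangle-m\|\mathbf v\|_2^2/2\big).$$

The function $\mathcal L$ is the density of the target law relative to $\mathcal N(0,I/m)$. Under the target law, $\ln\mathcal L$ is Gaussian with mean at most $\theta^2/2$ and variance at most $\theta^2$. It thus exceeds $2\theta^2$ with probability at most $e^{-\theta^2}\le s^{-9}$. Hence an accepted column has the target law up to $s^{-9}$ in total variation, and the pool is exhausted with probability at most $e^{-s/2}$. Summing over the $|\Omega|\le s$ labels concludes the proof. □

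**A small linear system for the scores.** Call $T$ *admissible* if $|T|\le k$ and $T=G\cup\sigma$, with $G\in\{U,V,H\}$ and $\sigma\subseteq J$.

**Lemma 3.** *With high probability, there are symmetric matrices*
$$W^G=I-\kappa_G(I+\Lambda)^\top(I+\Lambda)+(\text{entries }O(\varepsilon)),\qquad \kappa_G=1-O(s/m),\tag{6}$$
*with the following property. Given mode vectors $a,z$ of $\ell_1$-norm $O(\sqrt g)$, one can compute $\mathbf y'\in\operatorname{ran}B_\Omega$ of norm $O(\sqrt g)$ such that, for every admissible $T=G\cup\sigma$,*
$$u_j(T)=\begin{cases}\varphi_j,& j\in J,\\ (Q\varphi)_j+O(\varepsilon\|\xi-a\|_1),& j\in U\cup V\cup H,\\ o(1),& j\notin\Omega.\end{cases}\tag{7}$$
*Here $(\varphi,\xi)$ is the unique solution of*
$$\varphi=z+W^G(\xi-a),\qquad \xi=\text{restriction of $\varphi$ to the modes supported in }T.\tag{8}$$

*Proof.* For events involving only $B_\Omega$, we may use the target law of Lemma 2. Let the columns of $R_G$ complete the modes supported in $G$ to an orthonormal basis of $\mathbb R^G$. The four matrices
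$$E=B_\Omega Q=ZQ(I+\Lambda),\qquad Z^G=B_\Omega R_G=ZR_G\quad(G=U,V,H)$$
are independent. Let $\Pi_G$ be the orthogonal projector onto $(\operatorname{ran}Z^G)^\perp$, and let $\Pi$ be the projector onto the intersection of these three spaces.

Set $W^G=I-E^\top\Pi_GE$ and $\kappa_G=\operatorname{rank}(\Pi_G)/m$. By Bernstein's inequality, $(ZQ)^\top\Pi_GZQ-\kappa_GI$ has entries $O(\varepsilon)$. The columns of $I+\Lambda$ have $\ell_1$-norm at most $2$, so (6) follows. The matrix $I-E^\top\Pi E$ has the same form. By (5), all these matrices have $\ell_1\to\ell_1$ norm $O(h)$. In particular, (8) has a unique solution, and $\|\xi\|_1=O(\sqrt g)$.

Define
$$b=(E^\top\Pi E)^{-1}(z-a),\qquad \mathbf y'=Ea+\Pi Eb .$$
Then $\|b\|_1=O(\sqrt g)$, and $\mathbf y'$ lies in $\operatorname{ran}B_\Omega$ and has norm $O(\sqrt g)$. Write $\mathbf x^T=Q\xi+R_G\zeta$. Minimizing over $\zeta$ gives $\zeta=(Z^G)^\dagger E(a-\xi)$, with residual
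$$\mathbf r=\Pi_GE(a-\xi)+\Pi Eb .\tag{9}$$
The scores on $\Omega$ are therefore $Q\varphi+\Xi_G(a-\xi)$, where $\varphi=\xi+E^\top\mathbf r$ and
$$\Xi_G=\Big(R_G(Z^G)^\dagger+\sum_{G'\ne G}R_{G'}(Z^{G'})^\top\Pi_G\Big)E .$$
Substituting (9) gives the first equation of (8), and the normal equations give the second.

The matrix in parentheses is independent of $E$. Its rows vanish on $J$ and have norm at most $2$ elsewhere. The columns of $E$ are Gaussian with covariance at most $4I/m$. Thus $\Xi_G$ has entries $O(\varepsilon)$, which proves (7) on $\Omega$.

It remains to treat the unselected columns. For a given $j\notin F$, rerun the selection with column $j$ deleted. This run is independent of $B_j$, and it agrees with the actual run whenever $j$ is not selected. By a union bound, every unselected $B_j$ has inner product $O(\sqrt{\ln N/m})$ with every column of $\Pi_GE$ and $\Pi E$. By (9), its score is $O(\sqrt{g\ln N/m})=o(1)$. □

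The rest of the argument is deterministic. We record three consequences of (5) and (6), where $W$ stands for any $W^G$.

**(W1)** We have $\|W-W_*\|_{1\to1}=o(h)$, where $W_*$ is the symmetric matrix whose only nonzero entries are $h$, $-h$, and $h$, at the pairs $\{c_U,c_V\}$, $\{c_V,c_H\}$, and $\{c_H,\star\}$ respectively.

**(W2)** For $i\in J$ and a mode $\omega\ne e_i$, we have $W_{i\omega}=-\kappa_G\Lambda_{i\omega}+O(\varepsilon)$.

**(W3)** Entries between two distinct modes of type $p$ or $q$ are $O(\rho^2)$. Entries between such a mode and $c_U$ or $c_V$ are $O(\varepsilon)$.

**Choosing the data.** We arrange that the scores on $J$, for the supports $T=U$ and $T=V$, take exactly the following values.

| | $i\in J_0$ | $i\in J_1$ |
|---|---|---|
| $\psi_i^U$ | $\varepsilon$, except $\psi^U_\star=\frac12$ | $1+h-\frac\tau8-\rho^2\varepsilon t_i$, except $\psi^U_\diamond=2$ |
| $\psi_i^V$ | $1+\frac h2-\rho^2\varepsilon t_i$ | $\varepsilon$ |

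For a vector $\lambda\in\mathbb R^J$ to be determined, set
$$z_{c_U}=\sqrt g,\qquad z_{c_V}=(1+h)\sqrt g,\qquad z_{c_H}=\big(1+h-\tfrac\tau4\big)\sqrt{|H|},$$
$$z_i=\psi_i^U,\qquad z_{p_i}=0,\qquad z_{q_i}=\lambda_i .$$
Let $a$ be the restriction of $z$ to the modes supported in $U$. For $T=U$, the solution of (8) is $\xi=a$, $\varphi=z$. This gives the first row of the table.

For $T=V$, the solution of (8) is affine in $\lambda$. At $\lambda=0$, property (W3) gives $\xi_{p_i}=O(\varepsilon\sqrt g)=o(1)$. Then (W2) gives $\varphi_i=z_i+O(\varepsilon\sqrt g+d\rho)$ for $i\in J$. By (W3) again, the part of $\xi$ that is linear in $\lambda$ has entries $O(d\rho^2\|\lambda\|_\infty)$. The linear part of $\varphi_i$ is thus
$$-\kappa_V\rho\lambda_i+O\big((d^2\rho^3+d\varepsilon)\|\lambda\|_\infty\big).$$
The error here is $o(\rho)\|\lambda\|_\infty$. We can therefore solve the equations $\varphi_i=\psi_i^V$, $i\in J$, with $\|\lambda\|_\infty=O(1/\rho)$. Since $\varepsilon\sqrt g=h/\Theta$, this solution satisfies
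$$z_i-\rho\lambda_i=\psi_i^V+O(h/\Theta)+o(h).\tag{10}$$
Note also that $\|\lambda\|_1=o(h\sqrt g)$, so Lemma 3 applies to $a$ and $z$.

**Scores of the nodes.** Let $T=G\cup\sigma$, where either $G=U$ and $\sigma\subseteq J_0$, or $G=V$ and $\sigma\subseteq J_1$. Let $\mathcal G$ be the set of modes supported in $G$. Subtract the system (8) for the support $G$ from the system for $T$, and eliminate the coordinates in $\mathcal G$. For $i\in J$, this gives
$$\varphi_i=\psi^G_i+\sum_{j\in\sigma}\widetilde W_{ij}\xi_j,\qquad \widetilde W=W+W_{\cdot\mathcal G}(I-W_{\mathcal G\mathcal G})^{-1}W_{\mathcal G\cdot}.\tag{11}$$
The matrix $\widetilde W$ is symmetric, with absolute row sums $O(h)$.

By (W1) and (W3), the inverse in (11) has diagonal entries $1+o(1)$ and off-diagonal entries $O(\rho^2)$. Take $j\in\sigma$ and $i$ in the opposite copy. The only mode $\omega\in\mathcal G$ for which $\Lambda_{i\omega}\Lambda_{j\omega}$ can be nonzero is $p_i$. The off-diagonal entries of the inverse contribute $O(d^2\rho^4)=O(\varepsilon)$ in total. Therefore
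$$\widetilde W_{ij}=(1+o(1))\rho^2w_{ij}+O(\varepsilon).\tag{12}$$

Suppose that $\star\notin\sigma$. Since $\xi_j=\varphi_j$ on $\sigma$, equation (11) gives $\xi_j=(1+o(1))\varepsilon$ there. By (12) and $d\varepsilon=o(\rho^2)$, every $i$ in the opposite copy has the score
$$\varphi_i=\psi_i^G+\rho^2\varepsilon\Big(\sum_{j\in\sigma}w_{ij}+o(1)\Big).\tag{13}$$
In view of the table, the $\ell$ nodes that the network activates next outscore the other nodes of that copy by at least $(1-o(1))\rho^2\varepsilon$.

Suppose instead that $\star\in\sigma$. Then $G=U$, and the restriction of $\xi$ to $\sigma$ is $e_\star/2+o(1)$ in $\ell_1$. Because $\star$ feeds no node, the argument for (12) also gives $\widetilde W_{j\star}=O(\varepsilon)$ for every $j\in J\setminus\{\star\}$. Hence $\xi_j=O(\varepsilon)$ on $\sigma\setminus\{\star\}$, and
$$\varphi_i=\psi_i^U+O(\varepsilon),\qquad i\in J_1.\tag{14}$$

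In both cases, the scores in the copy containing $\sigma$ have modulus at most $1/2+o(1)$.

**Scores of the groups.** The modes supported on the groups have entries of modulus at most $g^{-1/2}$. An $\ell_1$-error in $\varphi$ is therefore divided by $\sqrt g$ in the scores of their members.

First let $T=U\cup\sigma$ with $\sigma\subseteq J_0$. Put $\chi=1$ if $\star\in\sigma$, and $\chi=0$ otherwise. The preceding estimates and (8) give $\xi-a=\chi e_\star/2+o(1)$ in $\ell_1$. Then (W1) yields
$$\varphi=z+\tfrac12\chi h\,c_H+o(h)\qquad\text{in }\ell_1.$$
For $\Theta$ large enough, (7) gives the scores
$$1+o(h)\ \text{ on }U,\qquad 1+h\pm\tfrac\tau{20}\ \text{ on }V,\qquad 1+h-\tfrac\tau4+\tfrac{\chi\tau}2\pm\tfrac\tau{20}\ \text{ on }H,\tag{15}$$
where $\pm$ indicates a bound on the error.

Next let $T$ be admissible with $G\in\{V,H\}$. By (8), we have $\xi-a=\sqrt g\,(c_G-c_U)+o(\sqrt g)$ in $\ell_1$. Hence
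$$\varphi=z+\sqrt g\,W_*(c_G-c_U)+o(h\sqrt g)\qquad\text{in }\ell_1.\tag{16}$$
The error in (7) is now $O(h/\Theta)$. For $\Theta$ large enough, the scores lie within $h/10$ of the following values:
$$\begin{array}{c|ccc}&\text{on }U&\text{on }V&\text{on }H\\\hline G=V&1+h&1&1\\ G=H&1&1-h&1+h\end{array}\tag{17}$$

Finally, let $T$ be $H\cup\{\diamond\}$ or $H\cup\{\star\}$. By (16), we have $\varphi_\star=(1+o(1))h\sqrt g>2$. For the other $i\in J$, property (W2) and the bound $W_{ii}=o(h)$ give $\varphi_i=z_i-\rho\lambda_i+O(h/\Theta)+o(h)$. By (10), for $\Theta$ large enough,
$$|\varphi_i|\le1+0.6\,h,\qquad i\in J\setminus\{\star\}.\tag{18}$$
We now fix $\Theta$ so that (15), (17), and (18) hold, and so that the error in (14) is below $\tau/20$.

**The run.** Apply Lemma 1 with $M=s$, taking for $T_0$ the union of $U$ and the copy of $\sigma^{[0]}$ in $J_0$. It remains to read off the $k$ largest scores at each iteration.

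- If $T=U\cup\sigma$ and $\star\notin\sigma$, the members of $J_1\setminus\{\diamond\}$ score $1+h-\tau/8+o(\tau)$. By (15), they lie below $V$ and above $H$ and $U$. By (13), the algorithm selects $V$ and the next state of the network in $J_1$.
- If $T=V\cup\sigma$, the members of $J_0$ score $1+h/2+o(h)$. By (17) and (13), the algorithm selects $U$ and the next state in $J_0$.
- If $T=U\cup\sigma$ and $\star\in\sigma$, then (14) and (15) show that it selects $H\cup\{\diamond\}$.
- If $T$ is $H\cup\{\diamond\}$ or $H\cup\{\star\}$, then (17) and (18) show that it selects $H\cup\{\star\}$.

This proves (2) and the statement about stopping. The vector $\mathbf y$ lies in the range of $A_{F\cup\Omega}$, so it equals $A\mathbf x$ for a $2s$-sparse $\mathbf x$.

At every iteration, the selected and unselected indices are separated by at least $(1-o(1))\rho^2\varepsilon\ge1/s$. All $s$-column submatrices of $A$ have singular values in $[1/2,2]$, and $\|\mathbf y\|_2=O(s^{3/2})$. The permitted perturbations therefore change each compared quantity by $O(s^{-7/2}\|\mathbf y\|_2)=O(s^{-2})$. Each iterate depends only on the data and the current support, so these errors do not accumulate, and the supports are unchanged. □

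## 4. PROOF OF THEOREM 3

The hypothesis on $A$ extends column by column to $2s$-row-sparse matrices and the Frobenius norm. Put $f(Z)=\|Y-AZ\|_F^2$. For $n\ge1$, let
$$G^{[n]}=A^\top(Y-AX^{[n]}),\qquad \gamma_n=\max_i\|G^{[n]}_{(i)}\|_2 .$$
By (SHTP$_2$), the matrix $G^{[n]}$ vanishes on $S^{[n]}$.

We start with the usual descent estimate, as in [3, 6]. Let $X^{[n]}+D$ be the restriction of $X^{[n]}+\mu G^{[n]}$ to $S^{[n+1]}$. It is a best $s$-row-sparse approximation of the latter matrix, so $\|D-\mu G^{[n]}\|_F\le\|\mu G^{[n]}\|_F$. That is, $\|D\|_F^2\le2\mu\langle G^{[n]},D\rangle_F$. Consequently,
$$f(X^{[n]})-f(X^{[n+1]})\ge2\langle G^{[n]},D\rangle_F-\beta\|D\|_F^2\ge2\mu(1-\mu\beta)\big\|G^{[n]}_{(S^{[n+1]})}\big\|_F^2.\tag{19}$$
If the support changes, a row of $G^{[n]}$ of maximal norm is selected, so the last norm is at least $\gamma_n$.

We next bound the remaining descent. Let $X^*$ minimize $f$ over the $s$-row-sparse matrices, and write $r_i=\|X^*_{(i)}\|_2$. Then
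$$f(X^{[n]})-f(X^*)\le2\langle G^{[n]},X^*\rangle_F-\alpha\|X^*-X^{[n]}\|_F^2\le\sum_i(2\gamma_nr_i-\alpha r_i^2)_+.\tag{20}$$

Let $\mathcal I$ be the set of $n\ge1$ with $S^{[n+1]}\ne S^{[n]}$ and $\gamma_n>0$. Fix $t>0$. Summing (19) from the first $n\in\mathcal I$ with $\gamma_n\le t$, and applying (20) at that index, we obtain
$$2\mu(1-\mu\beta)\sum_{n\in\mathcal I,\ \gamma_n\le t}\gamma_n^2\le\sum_i(2tr_i-\alpha r_i^2)_+ .$$
Integrate this inequality against $t^{-3}\,dt$ over $(0,\infty)$. Each term of the left sum contributes $1/2$. Each of the at most $s$ nonzero $r_i$ contributes $2/\alpha$ on the right. Thus
$$|\mathcal I|\le\frac{2s}{\mu\alpha(1-\mu\beta)} .$$
At the first $n\notin\mathcal I$, either $S^{[n+1]}=S^{[n]}$ or $\gamma_n=0$. In the latter case $X^{[n+1]}=X^{[n]}$, so $S^{[n+2]}=S^{[n+1]}$. This proves (3).

For (4), let $T$ be the final support, and let $S\supseteq\operatorname{supp}(X)$ have cardinality $s$. Put $D=X-\widehat X$ and $G=A^\top(Y-A\widehat X)$. The stopping condition gives $\mu\|G_{(S\setminus T)}\|_F\le\|D_{(T\setminus S)}\|_F$. Since $G$ vanishes on $T$,
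$$\|AD\|_F^2+\langle Y-AX,AD\rangle_F=\langle G,D\rangle_F\le\frac{\|D_{(T\setminus S)}\|_F\|D_{(S\setminus T)}\|_F}{\mu}\le\frac{\|AD\|_F^2}{2\mu\alpha}.$$
The Cauchy–Schwarz inequality and $\|AD\|_F\ge\sqrt\alpha\,\|D\|_F$ now give (4). □
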